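# Identification and estimation of multivariate locally stationary 2D wavelet processes from subsampled and mosaic images

Claude

*Autonomous unpublished manuscript*

**Abstract** The local wavelet cross-spectrum of a multivariate locally stationary 2D wavelet process is known to be unique when every channel is recorded at every pixel. Most colour cameras, however, record one channel per pixel. In this article we extend the uniqueness theory to arbitrary periodic sampling patterns, for a known compactly supported orthonormal wavelet. With period $M$, all but the finest $\log_2M+O(1)$ scales are determined up to a single white noise term, and this count is sharp. For the Daubechies wavelets with $N$ vanishing moments, keeping every $M$th row and column preserves the entire spectrum if and only if $M$ is odd and $M<2N$. We also find the minimax rate for estimating the cross-spectrum, at a fixed location and a resolvable scale, of two channels which never share a pixel. This result assumes Hölder spectra, geometric decay over scales and independent increments with bounded fourth moments. The rate has three regimes, according to whether the decay exponent is above, equal to or below the spatial smoothness.

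**Keywords** Random field · Local spectrum · Local coherence · Aliasing · Colour filter array · Wavelets

## 1 Introduction

Locally stationary wavelet processes describe second-order structure which changes with both scale and location. They were introduced for time series by Nason et al. (2000) and for greyscale images by Eckley et al. (2010). Taylor et al. (2017) developed the multivariate two-dimensional (LS2Wmv) model for colour texture. Their Theorem 1 shows that the local wavelet cross-spectrum is uniquely determined by the process, and their later results give a consistent estimator. Both the Fourier argument for uniqueness and the periodogram estimator require every channel at every pixel.

Image data are often less complete. Images are subsampled, and a typical sensor lies behind a periodic mosaic of colour filters, such as that of Bayer (1976). Many lags of the cross-covariance, including lag zero, are then never observed.

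The closest earlier work concerns dyadic subsampling. Eckley and Nason (2018) show that it turns a locally stationary wavelet series into another such series plus asymptotic white noise, and Palasciano and Nason (2023) treat univariate images. See also Eckley and Nason (2014) for Shannon wavelets. Methods for missing observations include those of Mondal and Percival (2010), Knight et al. (2012) and, for stationary multivariate fields, Guinness (2022). Recovering a covariance from the difference set of a sampling pattern is the subject of compressive covariance sampling (Romero and Leus 2013). In geostatistics, the loss of the lag-zero cross-covariance is a familiar feature of heterotopic data (Wackernagel 2003). To our knowledge, there is no earlier identification theory for the LS2Wmv spectrum under general periodic patterns, and no minimax theory for channels without common pixels.

In this article we supply both. Our uniqueness theorem contains that of Taylor et al. (2017) as the case of period one, and shows that its conclusion can survive the removal of most of the image. For example, with the Daubechies filter of length four, one pixel in nine identifies the whole spectrum, although the dyadic grid with one pixel in four does not. The proof gives finite inversion formulae which remain exact when infinitely many scales are active. From these we construct estimators, and prove matching lower bounds.

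Section 2 describes the model and gives the uniqueness theorem. Section 3 develops the estimation theory, and Sect. 4 applies the results to colour filter arrays. Proofs are collected in the appendix.

## 2 The LS2Wmv model under periodic sampling

### 2.1 The process and the sampling pattern

Fix a real compactly supported scaling function with orthonormal integer translates and filter $g_0,\dots,g_D$, where $g_0g_D\ne0$. Let $\psi_{\eta,v}$, $v\in\mathbb Z^2$, be the associated discrete non-decimated 2D wavelets. Here $\eta=(j,l)$ has scale $j\ge1$ and direction $l\in\{\mathrm v,\mathrm h,\mathrm d\}$. Each $\psi_\eta$ has unit $\ell^2$ norm and is supported in $[0,D2^j]^2$. We write $\|\cdot\|$ for the maximum norm on $\mathbb R^2$, and $\langle\tau\rangle=\max(1,\|\tau\|)$.

**Definition 1** An $m$-variate LS2Wmv process on $\{0,\dots,R-1\}^2$ has channels
$$X^{(p)}_r=\sum_\eta\sum_{u\in\mathbb Z^2}W^{(p)}_\eta(u/R)\,\psi_{\eta,u-r}\,\xi^{(p)}_{\eta,u},\qquad p=1,\dots,m.$$
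The vectors $\xi_{\eta,u}$ have mean zero, are mutually uncorrelated, and have covariance matrices $(\rho^{pq}_\eta(u/R))$ with unit diagonal. We call $\rho^{pq}_\eta$ the *coherence* and $S^{pq}_\eta=W^{(p)}_\eta W^{(q)}_\eta\rho^{pq}_\eta$ the *local wavelet cross-spectrum*.

We assume throughout that each $S^{pq}_\eta$ is continuous on $\mathbb R^2$ and that $\sum_\eta\sup|S^{pq}_\eta|<\infty$. Models with finitely many scales are included. From the definition,
$$\operatorname{Cov}(X^{(p)}_r,X^{(q)}_{r+\tau})=\sum_\eta\sum_vS^{pq}_\eta\Big(\frac{r+v}R\Big)\psi_{\eta,v}\psi_{\eta,v-\tau}.\tag{1}$$
As $R\to\infty$ and $r/R\to z$, dominated convergence shows that (1) tends to the local cross-covariance
$$c^{pq}(z,\tau)=\sum_\eta S^{pq}_\eta(z)\Psi_\eta(\tau),\qquad \Psi_\eta(\tau)=\sum_v\psi_{\eta,v}\psi_{\eta,v-\tau}.$$
A rectangular image has the same limit.

**Definition 2** A *sampling pattern of period $M$* consists of non-empty sets $O_p\subset\mathbb Z^2$ with $O_p+M\mathbb Z^2=O_p$. Channel $p$ is observed only on $O_p$. The *lag set* of a pair of channels is $\Lambda^{pq}=O_q-O_p$.

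The limiting covariances of the data thus give $c^{pq}(z,\tau)$ for $\tau\in\Lambda^{pq}$, and for no other lags.

#### 2.1.1 Autocorrelation wavelets

We recall some standard facts (Daubechies 1992; Saito and Beylkin 1993; Eckley et al. 2010). The autocorrelation $\Phi$ of the scaling function is continuous, even and bounded by one. For integers $k$,
$$\Phi(k)=\delta_{k,0},\qquad \Phi(x)=\sum_{|n|\le D}a_n\Phi(2x-n),\qquad a_k=\Phi(k/2)=\sum_ng_ng_{n+k}.\tag{2}$$
Since $a_D\neq0$, the integer $D$ is odd. The right endpoint $e$ of the support of $\Phi$ satisfies $e=(e+D)/2$ by (2), so $e=D$.

For integers $i,k\ge0$ put
$$F_{i,k}(\tau)=\Phi(\tau_1/2^i)\,\Phi(\tau_2/2^k),\qquad\tau\in\mathbb Z^2 .$$
In particular $F_{0,0}$ is the unit mass at the origin. The 2D autocorrelation wavelets are
$$\begin{gathered}\Psi_{j,\mathrm v}=2F_{j-1,j}-F_{j,j},\qquad\Psi_{j,\mathrm h}=2F_{j,j-1}-F_{j,j},\\ \Psi_{j,\mathrm d}=4F_{j-1,j-1}-2F_{j-1,j}-2F_{j,j-1}+F_{j,j}.\end{gathered}\tag{3}$$
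Summing over directions and telescoping gives
$$\sum_{j\le i}\sum_l4^{-j}\Psi_{j,l}=F_{0,0}-4^{-i}F_{i,i}.\tag{4}$$
Letting $i\to\infty$, we see that $w_{j,l}=4^{-j}$ is the spectrum of unit white noise.

### 2.2 Uniqueness of the cross-spectrum

For $\Delta\in\ell^1$ write $f_\Delta=\sum_\eta\Delta_\eta\Psi_\eta$.

**Definition 3** The *null space* of $\Lambda\subset\mathbb Z^2$ is $\mathcal N(\Lambda)=\{\Delta\in\ell^1:f_\Delta=0\text{ on }\Lambda\}$. A sequence is *white from scale $j$* if it agrees with a multiple of $w$ at all scales $j,j+1,\dots$ and in all directions. The *resolution* $J(\Lambda)$ is the least $j\geq1$ such that every element of $\mathcal N(\Lambda)$ is white from scale $j$.

Two cross-spectra give the same observable covariances at $z$ precisely when their difference at $z$ lies in $\mathcal N(\Lambda^{pq})$. If $J(\Lambda)=1$ and $0\in\Lambda$, then $\mathcal N(\Lambda)=\{0\}$, which is uniqueness. If $J(\Lambda)=1$ and $0\notin\Lambda$, the null space is spanned by $w$. This is the smallest ambiguity possible without lag zero.

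**Theorem 1** *Let $\Lambda\subset\mathbb Z^2$ be non-empty.*

*(a) Suppose that $\Lambda$ meets every block $Mn+\{0,\dots,M-1\}^2$, $n\in\mathbb Z^2$, as does every lag set of period $M$. Then*
$$J(\Lambda)\le\log_2M+C_0,\qquad\dim\mathcal N(\Lambda)\le3J(\Lambda)-2,$$
*where $C_0$ depends only on the wavelet.*

*(b) If $\Lambda=M\mathbb Z^2$, then*
$$J(\Lambda)=\min\{j\ge1:\Phi(nM/2^j)\ne0\text{ for some integer }n\ne0\},$$
*and $\dim\mathcal N(\Lambda)=3(J(\Lambda)-1)$. In particular $J(\Lambda)>\log_2(M/D)$.*

*(c) Suppose that the wavelet is a Daubechies wavelet with $N$ vanishing moments, of any phase. Let $\Lambda$ be invariant under $M_1\mathbb Z\times M_2\mathbb Z$, where $M_1,M_2$ are odd and less than $2N$. Then $J(\Lambda)=1$ if and only if $\Lambda$ meets both coordinate axes.*

*(d) If $\Lambda$ is the union of $n$ distinct cosets of $2\mathbb Z^2$, then $J(\Lambda)\le2$ and $\dim\mathcal N(\Lambda)=4-n$.*

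The case $M=1$ of (b) is the uniqueness theorem of Taylor et al. (2017). The case $M=2^k$ gives $J=k+1$, in agreement with the dyadic aliasing results cited above. In general, scales $j\ge J(\Lambda^{pq})$ are determined up to one multiple of $w$. They are determined exactly among spectra with $4^jS^{pq}_{j,l}(z)\to0$, such as those with finitely many scales.

The null space is an obstruction for every statistical method. Indeed, (a) shows that any $\Delta\in\mathcal N(\Lambda^{pq})$ is $O(4^{-j})$. For small $\varepsilon$, the spectral matrices $4^{-j}I_m$ therefore remain positive definite when $\varepsilon\Delta_\eta$ is added to entries $(p,q)$ and $(q,p)$. The two resulting stationary Gaussian processes have the same law on the observed pixels.

Our arguments use a change of coordinates. Consider pairs $(i,k)$ with $|i-k|\le1$, and call $\max(i,k)$ the *level* of the pair. By (3), $f_\Delta=\sum b_{i,k}F_{i,k}$, where $b_{0,0}=4\Delta_{1,\mathrm d}$ and, for $j\ge1$,
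$$\begin{gathered}b_{j-1,j}=2(\Delta_{j,\mathrm v}-\Delta_{j,\mathrm d}),\qquad b_{j,j-1}=2(\Delta_{j,\mathrm h}-\Delta_{j,\mathrm d}),\\ y_j:=b_{j,j}+\tfrac12(b_{j-1,j}+b_{j,j-1})=4\Delta_{j+1,\mathrm d}-\Delta_{j,\mathrm d}.\end{gathered}\tag{5}$$
The recursion $\Delta_{j+1,\mathrm d}=(\Delta_{j,\mathrm d}+y_j)/4$ shows that $\Delta\mapsto b$ is a bijection between $\ell^1$ spaces. Moreover, $\Delta$ is white from scale $j$ if and only if $b$ vanishes at all levels $j,j+1,\dots$.

**Proposition 1** *Let $\Lambda$ be as in Theorem 1(a), and let $(i,k)$ have level $j\ge J(\Lambda)$. If $J(\Lambda)=1$ and $0\in\Lambda$, we also allow $(i,k)=(0,0)$. There are finitely supported weights $\theta_{i,k}$ on $\Lambda$ such that*
$$b_{i,k}=\sum_\tau\theta_{i,k}(\tau)f_\Delta(\tau)\qquad\text{for all }\Delta\in\ell^1.$$
*For a constant $C$ depending only on $\Lambda$ and the wavelet,*
$$\sum_\tau|\theta_{i,k}(\tau)|\le C,\qquad\sum_\tau\theta_{i,k}(\tau)^2\le C4^{-j},$$
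*and $2^j/C\le\langle\tau\rangle\le C2^j$ on the support of $\theta_{i,k}$.*

## 3 Estimation theory for periodically sampled processes

Fix a periodic sampling pattern, a location $z\in(0,1)^2$ and an index $\eta=(j,l)$. For $\beta>0$ let $k_\beta=\lceil\beta\rceil-1$. Define $\|f\|_\beta$ as the largest of the supremum norms of the derivatives of $f$ of order at most $k_\beta$, and the $(\beta-k_\beta)$-Hölder constants of those of order $k_\beta$.

**Definition 4** Let $\beta,\kappa,B>0$ and $\mu\ge3$. The class $\mathcal F$ consists of the LS2Wmv processes whose vectors $\xi_{\eta,u}$ are independent, with fourth moments of their entries at most $\mu$, and whose spectra satisfy, for all $i,l$ and $p\neq q$,
$$\|S^{pp}_{i,l}\|_\beta\le B4^{-i},\qquad\|S^{pq}_{i,l}\|_\beta\le B2^{-(2+\kappa)i}.$$

Some condition of the second kind is needed for channels without common pixels. If $\kappa=0$, a multiple of $w$ can be added to their cross-spectrum without being detected.

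We first estimate individual lags by local polynomial smoothing of observed products, an approach to missing data which goes back in spirit to Parzen (1963). Given $\tau\in\Lambda^{pq}$, choose $a\in O_p$ with $a+\tau\in O_q$. For a bandwidth $h$, with $hR$ above a fixed constant, Lemma 1 in the appendix supplies weights $k_r$ on $\{r\in a+M\mathbb Z^2:\|r-Rz\|\le hR\}$ with
$$|k_r|\le C(hR)^{-2},\qquad\sum_rk_rP(r/R-z)=P(0)\tag{6}$$
for every polynomial $P$ of degree at most $k_\beta$. Set
$$\hat c_h(\tau)=\sum_rk_rX^{(p)}_rX^{(q)}_{r+\tau},\qquad\hat b_{i,k}=\sum_\tau\theta_{i,k}(\tau)\hat c_h(\tau).$$

When $0\in\Lambda^{pq}$ and $J(\Lambda^{pq})=1$, we recover the spectrum by solving (5) forwards from $\hat b_{0,0}$, with $h\asymp R^{-1/(\beta+1)}$.

When $0\notin\Lambda^{pq}$, the coefficient $b_{0,0}$ is invisible and we work backwards. Taking $\Delta=S^{pq}(z)$ in (5) gives, for $K\ge j$,
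$$S^{pq}_{j,\mathrm d}(z)=4^{K+1-j}S^{pq}_{K+1,\mathrm d}(z)-\sum_{i=j}^K4^{i-j}y_i.\tag{7}$$
Our estimator drops the first term and replaces $y_i$ by $\hat y_i$, formed from the level-$i$ estimates $\hat b$ with a bandwidth $h_i$. For the directions $\mathrm v$ and $\mathrm h$ we add $\hat b_{j-1,j}/2$ and $\hat b_{j,j-1}/2$ respectively. The choices of $K$ and $h_i$, which depend on $\beta$ and $\kappa$, are given in the proof.

The *minimax risk* of a quantity is the infimum, over all estimators based on the observed pixels, of the largest mean squared error over $\mathcal F$. Put
$$\omega_R=\begin{cases}R^{-2\beta/(\beta+1)},&\kappa>\beta,\\ R^{-2\beta/(\beta+1)}(\log R)^{(\beta+2)/(\beta+1)},&\kappa=\beta,\\ R^{-2\kappa/(\kappa+1)},&\kappa<\beta.\end{cases}$$

**Theorem 2** *The following hold as $R\to\infty$, with constants which may depend on the wavelet, the pattern, $z$, $\eta$ and the class.*

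*(a) If $O_p\cap O_q\ne\emptyset$, which includes the case $p=q$, and $J(\Lambda^{pq})=1$, then the minimax risk of $S^{pq}_\eta(z)$ is of exact order $R^{-2\beta/(\beta+1)}$.*

*(b) If $O_p\cap O_q=\emptyset$ and $j\ge J(\Lambda^{pq})$, then the minimax risk of $S^{pq}_\eta(z)$ is of exact order $\omega_R$. The lower bound holds for all disjoint $O_p$ and $O_q$, whether periodic or not.*

*(c) Suppose in (a) or (b) that $p\ne q$ and $J(\Lambda^{pp})=J(\Lambda^{qq})=1$. Restrict $\mathcal F$ by requiring $S^{pp}_\eta(z),S^{qq}_\eta(z)\ge B'4^{-j}$, where $0<B'\le B/2$. Then the minimax risk of $\rho^{pq}_\eta(z)$ has the order given in (a) or (b) respectively.*

The rate in (a) is the usual one for two-dimensional smoothing. Part (b) measures the cost of never seeing two channels together, and shows that the rate is unaffected exactly when $\kappa>\beta$.

### 3.1 Example

Take the Daubechies wavelet with $N=2$, for which $a_3=-1/16$, and suppose that only the finest scale is active. Suppressing $p$, $q$ and $z$,
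$$c(0,0)=S_{\mathrm v}+S_{\mathrm h}+S_{\mathrm d},\quad16c(3,0)=S_{\mathrm v}-S_{\mathrm h}+S_{\mathrm d},\quad16c(0,3)=-S_{\mathrm v}+S_{\mathrm h}+S_{\mathrm d}.$$
The grid $3\mathbb Z^2$ thus determines all three directions, whereas $2\mathbb Z^2$ reveals only their sum. Theorem 1(c) shows that identification from $3\mathbb Z^2$ persists when all scales are active. The factor 16 indicates that the constants in Theorem 2 can be large.

## 4 Application to subsampling and colour filter arrays

For lattice patterns and Daubechies wavelets, Theorem 1 gives a complete description of the designs with resolution one.

**Corollary 1** *Consider a Daubechies wavelet with $N$ vanishing moments and a sublattice $\Gamma\subset\mathbb Z^2$ of finite index.*

*(i) Let $o_1,o_2$ be the least positive integers with $(o_1,0),(0,o_2)\in\Gamma$. If all channels are observed on $\Gamma$, the cross-spectra are unique if and only if $o_1$ and $o_2$ are odd and less than $2N$.*

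*(ii) Let $\Gamma$ have index $m\ge2$, and observe one channel on each of its cosets. Then $J(\Lambda^{pq})=1$ for all $p,q$ if and only if $m$ is odd, $m<2N$, and*
$$\Gamma=\{r:r_1+sr_2\equiv0\pmod m\}$$
*for some $s$ coprime to $m$.*

### 4.1 The Bayer pattern

The Bayer pattern records red on $2\mathbb Z^2$, blue on $(1,1)+2\mathbb Z^2$, and green elsewhere. By Theorem 1(d), the null space has dimension three for the red–red, blue–blue and red–blue pairs. It has dimension two for the pairs involving green.

Hence $J(\Lambda^{pq})=2$ for every pair and every wavelet, and finest-scale information is necessarily lost. At each scale $j\ge2$, the cross-spectra of distinct colours can still be estimated at the rate $\omega_R$.

### 4.2 Diagonal stripes

Now assign the three colours according to the value of $r_1+r_2$ modulo three. For every Daubechies wavelet with $N\ge2$, Corollary 1(ii) shows that all auto-spectra are unique, and that each cross-spectrum is unique up to a multiple of $w$.

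Theorem 2 then applies at every scale, to the coherence as well as to the cross-spectrum. No pattern with one colour per pixel achieves a better rate. For Lipschitz spectra, the risk is of order $R^{-1}$, $R^{-1}(\log R)^{3/2}$ or $R^{-2\kappa/(\kappa+1)}$ according as $\kappa>1$, $\kappa=1$ or $\kappa<1$.

## 5 Conclusion

We have extended the uniqueness of the local wavelet cross-spectrum from complete images to periodic sampling patterns. For Daubechies wavelets and lattice patterns, the outcome is decided by the parity of the periods, the number of vanishing moments and the position of the lags relative to the axes. We have also found the minimax cost of recording two channels at disjoint pixels.

The wavelet is assumed known throughout, and the estimators use $\beta$ and $\kappa$. Adaptation to these exponents and finite-sample performance are not addressed here.

## A Proofs

The first lemma is a form of the familiar principle that a sufficiently dense sample determines a function in a finite-dimensional space. Compare Aldroubi and Gröchenig (2001).

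**Lemma 1** *Let $E$ be a finite-dimensional space of continuous functions on a closed square $Q$, and let $n_0\ge0$. There is $s_0=s_0(E,n_0)>0$ with the following property. Take a rectangular grid with cell sides $s_1,s_2\le s_0$. Discard at most $n_0$ of the cells contained in $Q$, and choose one point $x$ in each of the others. Then every linear functional $\lambda$ on $E$ can be written as $\lambda(f)=\sum_x\theta_xf(x)$, with $|\theta_x|\le C(E,\lambda)s_1s_2$.*

*Proof* Let $(e_a)$ be an $L^2(Q)$-orthonormal basis of $E$, and put $G_{ab}=s_1s_2\sum_xe_a(x)e_b(x)$. The omitted area tends to zero with the mesh. By uniform continuity, $G$ tends to the identity, uniformly over grids and choices of points. Choose $s_0$ so that the eigenvalues of $G$ are at least $1/2$, and take
$$\theta_x=s_1s_2\sum_{a,b}\lambda(e_a)(G^{-1})_{ab}e_b(x).\qquad\square$$

For (6), apply the lemma to polynomials on $[-1,1]^2$ and evaluation at zero, using the points $(r-Rz)/(hR)$.

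Let $\mathcal V_i$ be the space of sums $\sum_nc_n\Phi(x/2^i-n)$ with arbitrary real coefficients. These sums are locally finite, and $\mathcal V_{i+1}\subset\mathcal V_i$ by (2).

**Lemma 2** *Let $I=[D/2,5D]$. There is a linear functional $\lambda$ on the finite-dimensional space $\mathcal V_0|_I$ such that $\lambda(\Phi(2^{-n}\,\cdot))=\delta_{n,0}$ for all $n\in\mathbb Z$.*

*Proof* For $n<0$ the function $\Phi(2^{-n}\,\cdot)$ vanishes on $I$, and for $n>0$ it belongs to $\mathcal V_1$. It is therefore enough to show that $\Phi|_I\notin\mathcal V_1|_I$.

Suppose that $\Phi(x)=\sum_nc_n\Phi(x/2-n)$ on $I$. Evaluating at $x=2n\in I$ gives $c_n=\Phi(2n)=0$. The terms with $2n>5D$ vanish for $x\le3D$. Hence
$$H(x)=\sum_{2n<D/2}c_n\Phi(x/2-n)$$
equals $\Phi$ on $[D/2,3D]$. Both functions vanish beyond $3D$, so the right endpoint of the support of $H$ is $D$.

On the other hand, let $n^*$ be the largest index in this sum with $c_{n^*}\ne0$. Then the same endpoint equals $2(n^*+D)$. This is even and $D$ is odd, which is a contradiction. $\square$

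### Proof of Proposition 1

Write $\theta(f)=\sum_\tau\theta(\tau)f(\tau)$. Since $b\in\ell^1$ and $|F_{i,k}|\le1$, it suffices to find weights which give the value one on $F_{i,k}$ and zero on all the other $F_{i',k'}$.

*Coarse levels.* Let $(i,k)$ have level $j$, and use the coordinates $x=(\tau_1/2^i,\tau_2/2^k)$. On $I^2$, every $F_{i',k'}$ belongs to $E=\mathcal V_0|_I\otimes\mathcal V_0|_I$. By Lemma 2, $\lambda\otimes\lambda$ takes the value $\delta_{i,i'}\delta_{k,k'}$ on it.

The $M\times M$ blocks become cells with sides $M2^{-i}$ and $M2^{-k}$, and each contains a point of $\Lambda$. Put $j_0=\max\{1,\lceil\log_2(M/s_0(E,0))\rceil\}$. For $j>j_0$, Lemma 1 represents $\lambda\otimes\lambda$ by weights $\theta_{i,k}$ on $\Lambda$. There are $O(4^j/M^2)$ weights, each of size $O(M^24^{-j})$, and they are supported in $2^{j-1}\le\|\tau\|\le5D2^j$. This gives all the required bounds. It also shows that
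$$\text{for }\Delta\in\mathcal N(\Lambda),\text{ the coefficients }b\text{ vanish at all levels above }j_0.\tag{8}$$

*Remaining levels.* Let $(i,k)$ be one of the permitted pairs of level at most $j_0$. Then $b_{i,k}=0$ for every $\Delta\in\mathcal N(\Lambda)$. Consequently $F_{i,k}|_\Lambda$ is not a linear combination of the other functions of level at most $j_0$. All these functions are supported in $\mathcal B=\{\|\tau\|\le D2^{j_0}\}$. There are therefore weights $\theta'$ on $\Lambda\cap\mathcal B$ which give the correct values at all levels up to $j_0$.

Choose $j_1>j_0$ with $2^{-j_1}\mathcal B\subset[-1,1]^2$. Apply Lemma 1 to $\mathcal V_0\otimes\mathcal V_0$ on $[-1,1]^2$ and the functional
$$f\mapsto\sum_\tau\theta'(\tau)f(\tau/2^{j_1}),$$
discarding the fixed number of blocks which meet $\mathcal B$. The threshold $s_0$ does not depend on the functional, so the lemma applies once $j_1$ is large enough. We obtain weights $\theta''$ on $\Lambda\setminus\mathcal B$ which agree with $\theta'$ on every $F_{i',k'}$ of level above $j_1$.

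Thus $\tilde\theta=\theta'-\theta''$ gives the correct values at levels up to $j_0$ and at levels above $j_1$. The intermediate levels are corrected by setting
$$\theta_{i,k}=\tilde\theta-\sum_{j_0<\max(i',k')\le j_1}\tilde\theta(F_{i',k'})\,\theta_{i',k'}.$$
Only finitely many pairs are treated in this way, so the stated bounds hold after enlarging $C$. $\square$

### Proof of Theorem 1

*(a)* By (8), $J(\Lambda)\le j_0+1\le\log_2M+C_0$. The levels $0,\dots,J-1$ contain $3J-2$ coefficients, which gives the dimension bound.

For (b) and (c) we use a dilation identity, which also underlies the aliasing calculation of Eckley and Nason (2018). By (2), for integers $n\geq0$,
$$F_{i,k}(2^n\tau)=F_{(i-n)_+,(k-n)_+}(\tau),\qquad\tau\in\mathbb Z^2.\tag{9}$$
By (8), every non-zero element of the null space has a highest level at which $b$ is non-zero. We call this its *top level*.

*(b)* Let $j^*$ be the stated minimum. It is finite because $\Phi(M/2^j)\to1$. All functions of level below $j^*$ equal $F_{0,0}$ on $M\mathbb Z^2$. A combination of them therefore vanishes there exactly when its coefficients sum to zero. This gives a subspace of dimension $3(j^*-1)$.

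Suppose that $\Delta\in\mathcal N(M\mathbb Z^2)$ has top level $j\ge j^*$. Evaluate $f_\Delta$ at $2^{j-j^*}\tau$, where $\tau\in M\mathbb Z^2\setminus\{0\}$. By (9), the lower levels contribute nothing, and
$$b_{j-1,j}F_{j^*-1,j^*}(\tau)+b_{j,j-1}F_{j^*,j^*-1}(\tau)+b_{j,j}F_{j^*,j^*}(\tau)=0 .$$
Choose $t\in M\mathbb Z\setminus\{0\}$ with $\Phi(t/2^{j^*})\ne0$. Taking $\tau=(t,t)$, $(t,0)$ and $(0,t)$ in turn gives $b_{j,j}=0$, $b_{j,j-1}=0$ and $b_{j-1,j}=0$. This contradicts the choice of $j$.

The subspace above is therefore the whole null space. If $j^*>1$, it contains the sequence corresponding to $F_{j^*-1,j^*-1}-F_{0,0}$. Hence $J=j^*$. Finally, $\Phi(t/2^{j^*})\neq0$ forces $M\le|t|<D2^{j^*}$.

*(c)* If $\Lambda$ misses an axis, then $F_{1,0}$ or $F_{0,1}$ vanishes on $\Lambda$, and so $J(\Lambda)>1$.

For the converse, recall that $D=2N-1$ and that $\sum_ka_ke^{\mathrm ik\omega}$ has a zero of order $2N$ at $\pi$. Equivalently,
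$$\sum_{k\text{ odd}}k^na_k=\delta_{n,0},\qquad0\le n<2N.$$
Thus, as is well known, the $a_k$ with $k$ odd are the Lagrange weights for interpolation at zero from the nodes $\pm1,\pm3,\dots,\pm D$. In particular, none of them vanishes.

Suppose that $\Delta\in\mathcal N(\Lambda)$ has top level $j\ge1$. By (9),
$$b_{j-1,j}F_{0,1}(\tau)+b_{j,j-1}F_{1,0}(\tau)+b_{j,j}F_{1,1}(\tau)=0\tag{10}$$
whenever $\tau\ne0$ and $2^{j-1}\tau\in\Lambda$.

Let $(t_0,0)\in\Lambda$. The odd integers in $(-M_1,M_1]$ form a complete set of residues modulo $M_1$, and $2$ is invertible modulo $M_1$. There is therefore an odd $t$ with $|t|\le M_1\le D$ and $2^{j-1}t\equiv t_0\pmod{M_1}$. We may use $\tau=(t,M_2)$ and $\tau=(t,0)$ in (10). These give
$$b_{j,j}a_ta_{M_2}=0,\qquad(b_{j,j-1}+b_{j,j})a_t=0,$$
so $b_{j,j}=b_{j,j-1}=0$. The same argument on the other axis gives $b_{j-1,j}=0$, a contradiction.

*(d)* Let $\Delta\in\mathcal N(\Lambda)$, and let $H$ be the part of $f_\Delta$ at levels two and above. This is a finite sum by (8). On the coset $e+2\mathbb Z^2$, $e\in\{0,1\}^2$, each of $F_{0,0}$, $F_{0,1}$ and $F_{1,0}$ equals either zero or $F_{1,1}$. Hence $f_\Delta=H+\sigma_eF_{1,1}$ on this coset, where
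$$\begin{gathered}\sigma_{(1,1)}=b_{1,1},\qquad\sigma_{(0,1)}=b_{1,1}+b_{0,1},\qquad\sigma_{(1,0)}=b_{1,1}+b_{1,0},\\ \sigma_{(0,0)}=b_{1,1}+b_{0,1}+b_{1,0}+b_{0,0}.\end{gathered}$$
By (2), we can write $H+\sigma_eF_{1,1}=\sum_uc_uF_{1,1}(\cdot-2u)$ on $\mathbb Z^2$, with $c$ finitely supported. Its restriction to the coset is the convolution of $c$ with $u\mapsto F_{1,1}(e+2u)$. The latter sequence is finitely supported, and is non-zero because $a_0a_D\ne0$.

Laurent polynomials have no zero divisors. So if the coset lies in $\Lambda$, then $c=0$ and $H+\sigma_eF_{1,1}$ vanishes on $\mathbb Z^2$. By (b) with $M=1$, the $F_{i,k}$ are linearly independent on $\mathbb Z^2$. Hence all coefficients of $H$ vanish and $\sigma_e=0$.

Conversely, these conditions for all cosets in $\Lambda$ imply that $\Delta\in\mathcal N(\Lambda)$. The four forms $\sigma_e$ are linearly independent, which gives the dimension $4-n$. $\square$

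### Proof of Corollary 1

For (i), sufficiency follows from Theorem 1(c), since $0\in\Gamma$. If $o_1$ is even or exceeds $D$, then $a_t=0$ for all non-zero $t\in o_1\mathbb Z$. In that case $F_{1,0}-F_{0,0}$ vanishes on $\Gamma$, so $J(\Gamma)>1$. The same applies to $o_2$.

For (ii), the lag sets run through all cosets of $\Gamma$. Under the stated conditions each coset has period $m$ and meets both axes, so Theorem 1(c) applies.

Conversely, a coset with resolution one must meet both axes. If this holds for all cosets, then each of $(1,0)$ and $(0,1)$ generates $\mathbb Z^2/\Gamma$. Hence $\Gamma$ has the stated form and $o_1=o_2=m$. Part (i) completes the proof. $\square$

### Proof of Theorem 2

Below, $C$ does not depend on $R$ or on the process in $\mathcal F$, and $\|\cdot\|_F$ is the Frobenius norm. Let $h_0$ be one quarter of the distance from $z$ to the boundary of the unit square. If $h\le h_0$ and $\|\tau\|\le h_0R$, then $\hat c_h(\tau)$ uses only pixels of the image, for large $R$.

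*Variance of a quadratic form.* We claim that, for every finitely supported matrix $Q$,
$$\operatorname{Var}\Big(\sum_{r,r'}Q_{rr'}X^{(p)}_rX^{(q)}_{r'}\Big)\le\mu B^2\|Q\|_F^2.\tag{11}$$
Write $X^{(p)}=G_p\xi^{(p)}$. By (4), for finitely supported $x$,
$$\|G_p^{\mathsf T}x\|_2^2\le B\sum_{i,l,u}4^{-i}\Big(\sum_rx_r\psi_{(i,l),u-r}\Big)^2=B\|x\|_2^2.$$
Thus $A=G_p^{\mathsf T}QG_q$ satisfies $\|A\|_F\le B\|Q\|_F$.

First keep only finitely many scales, so that the quadratic form is a finite sum $\sum_{a,a'}A_{aa'}\xi^{(p)}_a\xi^{(q)}_{a'}$. Group its terms by the unordered pair $\{a,a'\}$. By independence the groups are uncorrelated, and the variance is at most
$$\mu\sum_aA_{aa}^2+2\sum_{a\ne a'}A_{aa'}^2\le\mu\|A\|_F^2.$$
The truncated forms converge in $L^1$, so Fatou's lemma gives (11).

*Bias at one lag.* Suppose that $\|S^{pq}_{i,l}\|_\beta\le B2^{-\sigma i}$ for all $i,l$, where $\sigma\ge2$. Let $v$ lie in the support of $\psi_{i,l}$. A Taylor expansion about $z+v/R$, together with (6), gives
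$$\Big|\sum_rk_rS^{pq}_{i,l}\Big(\frac{r+v}R\Big)-S^{pq}_{i,l}(z)\Big|\le C2^{-\sigma i}\big\{h^\beta+(2^i/R)^{\beta\wedge1}\big\}.$$
In (1), only scales with $D2^i\ge\langle\tau\rangle$ contribute, and $\sum_v|\psi_{\eta,v}\psi_{\eta,v-\tau}|\le1$. Summing over these scales,
$$|\mathbb E\hat c_h(\tau)-c^{pq}(z,\tau)|\le C\langle\tau\rangle^{-\sigma}\big\{h^\beta+(\langle\tau\rangle/R)^{\beta\wedge1}\big\}.\tag{12}$$

*Upper bound in (a).* By Proposition 1 and (5), $S^{pq}_\eta(z)$ is a fixed finite linear combination of values $c^{pq}(z,\tau)$ with $\tau\in\Lambda^{pq}$. By (6), (11) and (12), the mean squared error is at most
$$C\{h^{2\beta}+R^{-2(\beta\wedge1)}+(hR)^{-2}\}.$$
The choice $h\asymp R^{-1/(\beta+1)}$ gives the result.

*Upper bound in (b).* Suppose that $h_i\le h_0$ and that $\min_{i\le K}h_iR/2^i\to\infty$. Then all the estimators are defined for large $R$, and $(2^i/R)^{\beta\wedge1}\le h_i^\beta+2^i/R$.

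Proposition 1 and (12), with $\sigma=2+\kappa$, bound the bias of each level-$i$ coefficient by $C2^{-(2+\kappa)i}(h_i^\beta+2^i/R)$. The term dropped from (7) is $O(2^{-\kappa K})$. Therefore
$$|\text{bias}|\le C\Big(2^{-\kappa K}+\sum_{i\le K}2^{-\kappa i}h_i^\beta+\frac{2^K}R\Big).\tag{13}$$

The estimator is a quadratic form. The contribution of level $i$ to its matrix has squared Frobenius norm at most $C4^{2i}4^{-i}(h_iR)^{-2}$. By Proposition 1, each lag is used by a bounded number of levels. Hence (11) gives
$$\text{variance}\le C\sum_{i\le K}\frac{4^i}{(h_iR)^2}.\tag{14}$$

Take $h_i=h_02^{-\gamma(K-i)}$, with $\gamma$ and $K$ chosen as follows. In each case the conditions on $h_i$ are satisfied.

1. If $\kappa>\beta$, take $1<\gamma<\kappa/\beta$ and $h:=2^{-\gamma K}\asymp R^{-1/(\beta+1)}$. The sums in (13) and (14) are geometric and dominated by their first terms. Also $2^{-\kappa K}\le h^\beta$ and $2^K/R\le(hR)^{-1}$. The risk is at most $C\{h^{2\beta}+(hR)^{-2}\}\asymp\omega_R$.

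2. If $\kappa<\beta$, take $\kappa/\beta<\gamma<1$ and $2^K\asymp R^{1/(\kappa+1)}$. The sums are dominated by their last terms. The risk is at most $C(4^{-\kappa K}+4^K/R^2)\asymp\omega_R$.

3. If $\kappa=\beta$, take $\gamma=1$ and $4^{(\kappa+1)K}\asymp R^2\log R$, so that $K\asymp\log R$. Each sum has equal terms. The risk is at most $C(K^24^{-\kappa K}+K4^K/R^2)\asymp\omega_R$.

*Upper bound in (c).* Estimate the two auto-spectra as in (a), and truncate the estimates from below at $B'4^{-j}$. Substitute the three estimates into $\rho^{pq}=S^{pq}/(S^{pp}S^{qq})^{1/2}$. The map $(x,y)\mapsto(xy)^{-1/2}$ is bounded and Lipschitz on $[B'4^{-j},\infty)^2$, and the true cross-spectrum is bounded. The error is therefore at most a constant times the sum of the three absolute errors. Since $R^{-2\beta/(\beta+1)}=O(\omega_R)$, the result follows.

*Lower bounds.* We compare two Gaussian processes. Under $\mathsf P_0$ the spectral matrix at scale $n$ is $(B/2)4^{-n}I_m$. By (4), the observations are then independent $N(0,B/2)$ variables.

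Fix a smooth function $\chi$, supported in $[-1,1]^2$, with $0\le\chi\le1$ and $\chi(0)=1$. For a finite set of levels $\mathcal I$, bandwidths $h_i\le1$ and a small fixed $\varepsilon>0$, put
$$\varepsilon_i=\varepsilon2^{-\kappa i}h_i^\beta,\qquad\chi_i(x)=\varepsilon_i\chi\Big(\frac{x-z}{h_i}\Big),\qquad t_n=\sum_{i\in\mathcal I,\ i\ge n}\chi_i .$$
Under $\mathsf P_1$, add $4^{-n}t_n$ to entries $(p,q)$ and $(q,p)$ at every scale $n$, in all three directions. If $p=q$, add it once.

We have $\|\chi_i\|_\beta\le C\varepsilon2^{-\kappa i}$, and so $\|t_n\|_\beta\le C\varepsilon2^{-\kappa n}$. For small $\varepsilon$ the spectral matrices are positive definite, and both processes belong to $\mathcal F$.

We use one of three choices.

- **(A)** For part (a), and for part (b) with $\kappa>\beta$: $\mathcal I=\{j\}$ and $h_j=R^{-1/(\beta+1)}$.
- **(B)** For part (b) with $\kappa<\beta$: $\mathcal I=\{K\}$, $h_K=1$ and $2^K\asymp R^{1/(\kappa+1)}$.
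- **(C)** For part (b) with $\kappa=\beta$: $\mathcal I=\{1,\dots,K\}$, $h_i=2^{i-K}$ and $4^{(\kappa+1)K}\asymp R^2\log R$.

In each case $h_iR\ge2^i$ for large $R$. The two values of $S^{pq}_\eta(z)$ differ by $4^{-j}t_j(z)$. This is of order $R^{-\beta/(\beta+1)}$, $2^{-\kappa K}$ and $K2^{-\kappa K}$ respectively, and its square is the claimed rate. For $p\ne q$ the auto-spectra are unchanged, so the two coherences differ by the same order, and both processes satisfy the restriction in (c).

It remains to bound the divergence between the observed laws. By (1), the $(p,q)$ block of the covariance changes by $\sum_{i\in\mathcal I}T_i$, where
$$T_i(r,r+\tau)=\sum_{n\le i}\sum_l4^{-n}\sum_v\chi_i\Big(\frac{r+v}R\Big)\psi_{(n,l),v}\psi_{(n,l),v-\tau}.$$
Replace $\chi_i((r+v)/R)$ by $\chi_i(r/R)$ and apply (4). This gives
$$T_i(r,r+\tau)=\chi_i(r/R)F_{0,0}(\tau)-U_i(r,r+\tau)+E_i(r,r+\tau),\tag{15}$$
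where $U_i(r,r+\tau)=4^{-i}\chi_i(r/R)F_{i,i}(\tau)$ and $E_i$ is the replacement error. We treat the three terms in turn.

The first term is supported at lag zero. In cases (B) and (C) the sets $O_p$ and $O_q$ are disjoint, so it does not enter the covariance of the observations. In case (A) its Frobenius norm is at most $C\varepsilon_jh_jR\le C\varepsilon$.

For the second term put $\nu_i=\varepsilon_ih_iR2^{-i}$. If $i\le k$ belong to $\mathcal I$, then $h_i\le h_k$. Counting the non-zero entries of $U_i$ gives
$$|\langle U_i,U_k\rangle_F|\le C\varepsilon_i\varepsilon_k4^{-i-k}(h_iR)^24^i\le C2^{i-k}\nu_i\nu_k .$$
Hence $\|\sum_iU_i\|_F^2\le C\sum_i\nu_i^2$. In cases (A) and (B), the single $\nu_i$ is at most $C\varepsilon$. In case (C),
$$\sum_i\nu_i^2=\varepsilon^2KR^24^{-(\kappa+1)K}\le C\varepsilon^2.$$

For the third term, the entries contributed to $E_i$ by scale $n\le i$ are at most $C4^{-n}\varepsilon_i2^n/(h_iR)$ in absolute value. They vanish unless $\|\tau\|\le D2^n$ and $\|r-Rz\|\le Ch_iR$. Their Frobenius norm is therefore at most $C\varepsilon_i$. It follows that
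$$\Big\|\sum_iE_i\Big\|_F\le C\sum_{i\in\mathcal I}i\varepsilon_i,$$
which tends to zero in all three cases.

The observed covariance matrices are thus $(B/2)I$ and $(B/2)(I+Z)$, with $\|Z\|_F\le C\varepsilon+o(1)$. Choose $\varepsilon$ so that $\|Z\|_F\le1/2$ for large $R$. If $\zeta_a$ are the eigenvalues of $Z$, the Kullback–Leibler divergence of the observed law under $\mathsf P_1$ from that under $\mathsf P_0$ is
$$\frac12\sum_a\{\zeta_a-\log(1+\zeta_a)\}\le\frac12\|Z\|_F^2\le\frac18 .$$

By Le Cam's two-point bound (Tsybakov 2009, Theorem 2.2), if two laws have divergence at most $1/8$ and their parameters differ by $d$, then every estimator has mean squared error at least $c\,d^2$ under one of them, for an absolute constant $c>0$. This proves all the lower bounds. Periodicity was not used in this part of the argument. $\square$
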